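# Minimax Regret for Generalized Linear Bandits with Heavy-tailed Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies generalized linear bandits whose rewards follow a natural exponential family and have a bounded $(1+\epsilon)$-th moment, $\epsilon\in(0,1]$. In such a family the customary Lipschitz condition on the link forces a finite variance, so we remove it. We determine the minimax regret up to logarithmic factors for every dimension $d\ge2$, horizon $T\ge d$ and minimal link slope $\kappa\in[0,1]$. For constant $\kappa>0$ and $T\ge d^2$ it is
$$\widetilde\Theta\Big(d^{\epsilon}\,T^{\,1-\frac{\epsilon(d+3)}{2(d+1+2\epsilon)}}\Big).$$
For $\epsilon<1$ the exponent exceeds the familiar $\frac1{1+\epsilon}$ and increases with $d$ to $1-\frac\epsilon2$. Pareto tails are strictly easier, with minimax regret $\widetilde\Theta(d^{\frac{2\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}})$. We also give an online algorithm whose truncation level does not depend on $T$ and which is almost optimal once $d\ge1+\ln T$.

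## 1 Introduction

In a bandit problem an agent repeatedly chooses an arm and sees only the reward of that arm. Generalized linear bandits (GLB) describe arms by feature vectors [Filippi et al., 2010]. In round $t$ the agent picks $x_t$ from a set $\mathcal D_t\subset\mathbb R^d$. The reward $y_t$ is drawn from an exponential family with natural parameter $x_t^\top\theta_*$, and its mean is $\mu(x_t^\top\theta_*)$ for a known link $\mu$. The agent tries to minimize the regret
$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal D_t}\mu(x^\top\theta_*)-\mu(x_t^\top\theta_*)\Big).$$

Xue et al. [2023] brought heavy tails to this model. They posit an exponential family, a moment bound $\mathrm E|y_t|^{1+\epsilon}\le u$, and a link with $\kappa\le\mu'\le L$, and they obtain regret $\widetilde O(dT^{\frac1{1+\epsilon}})$.

These three conditions interact. In an exponential family $\mu'$ is the variance of the reward, so the condition $\mu'\le L$ excludes the infinite-variance rewards that $\epsilon<1$ is meant to admit. One resolution is to give up the likelihood. The analysis of Xue et al. does not use it, and later work on heavy-tailed GLB omits it [Zheng et al., 2026a,b]. To our knowledge, the other resolution has not been examined:

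*What is the minimax regret when the rewards do follow an exponential family, and the moment bound is the only control on their tails?*

The answer is not $T^{\frac1{1+\epsilon}}$. Table 1 summarizes it, with
$$\rho=1-\frac{\epsilon(d+3)}{2(d+1+2\epsilon)}.$$
For example, $\epsilon=\frac12$ gives $\rho=\frac{11}{16}$ in the plane and $\rho\to\frac34$ as $d\to\infty$, whereas $\frac1{1+\epsilon}=\frac23$.

**Table 1:** Regret bounds for GLB. EF stands for exponential family. In our rows $T\ge d^2$, and $T\ge d^2/\kappa$ where $\kappa$ appears.

| | Rewards | Link | Regret |
|---|---|---|---|
| Xue et al. [2023] | moment bound | $\kappa\le\mu'\le L$ | $\widetilde O(L\kappa^{-1}dT^{\frac1{1+\epsilon}})$ |
| Zheng et al. [2026a] | moment bound | as above, self-concordant | $\widetilde O(dT^{\frac1{1+\epsilon}})$ |
| This work | EF, moment bound | $\mu'\ge1$ | $\widetilde\Theta(d^\epsilon T^\rho)$ |
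| This work | EF, moment bound | no condition | $\widetilde\Theta(T^{\frac{d+1}{d+1+2\epsilon}})$ |
| This work | EF, moment bound | $\kappa\le\mu'\le2$ | $\widetilde\Theta(\kappa^{-\frac{d-1}{2d+6}}d\sqrt T)$ |
| This work | EF, Pareto index $1+\epsilon$ | set by the family | $\widetilde\Theta(d^{\frac{2\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}})$ |

The new rate has a simple cause. Let a reward be a Gaussian variable plus rare jumps of size $1/\Delta$. The Gaussian part locates the linear predictor to accuracy $w\approx d/\sqrt{\kappa T}$. The jumps add $\Delta^\epsilon$ to the mean, but only for arms whose predictor is within $\Delta$ of the maximum. On a curved arm set about $(w/\Delta)^{(d-1)/2}$ candidates remain, and seeing one jump takes $\Delta^{-1-\epsilon}$ pulls. Equating the product of these numbers with $T$ determines $\Delta$, and the regret is $T\Delta^\epsilon$.

Our contributions are the following.

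- We prove upper and lower bounds that match within a factor $O(\log^{1+\epsilon}T)$, uniformly in $d$ and $\kappa$. The upper bound allows adaptively chosen arm sets, and the lower bound uses a static one. The exponent $\rho$ is already forced by one fixed family.
- We develop an online algorithm, CRTL, which discards large rewards and corrects the link for doing so. Its regret is $\widetilde O((d^2/\kappa)^{\epsilon/2}T^{1-\epsilon/2})$.
- As a special case we obtain the minimax regret under all three conditions of Xue et al., including the sharp power of $\kappa$.
- We determine the minimax regret for Pareto tails, which shows that they are not the worst case.

## 2 Related Work

We review the two lines of work that meet in our question. We write $\|x\|$ for the Euclidean norm and $\|x\|_V=\sqrt{x^\top Vx}$.

### 2.1 Generalized Linear Bandits

Filippi et al. [2010] proved $\widetilde O(d\sqrt T)$ regret with a factor $L/\kappa$. Zhang et al. [2016] and Jun et al. [2017] obtained online algorithms from the online Newton step (ONS) of Hazan et al. [2007]. For self-concordant links, $\kappa$ can be moved to a lower-order term [Faury et al., 2020; Lee et al., 2024], also with one-pass updates [Zhang et al., 2025; Kim et al., 2026].

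The closest work in this line is Liu et al. [2024], who treat general natural exponential families. They keep the predictor away from the boundary of the natural parameter space, and their constants depend on the distance to it. That boundary is the only place where a member of the family can be heavy-tailed.

Our first algorithm is Feel-Good Thompson Sampling [Zhang, 2022], in the likelihood-based form of Agarwal and Zhang [2022]. What is new is the decoupling inequality used to analyze it (Lemma 4). Its proof draws on the information-ratio argument of Russo and Van Roy [2016], the partitions of Dong and Van Roy [2018], and the polytope approximation of Dudley [1974] and Bronshtein and Ivanov [1975]. Hiding a good arm on a sphere is a known source of lower bounds for nonlinear links [Dong et al., 2019; Dong et al., 2021]. Our construction balances it against a second, linear signal.

### 2.2 Bandit Learning with Heavy-tailed Rewards

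The rate $T^{\frac1{1+\epsilon}}$ was established for finitely many arms by Bubeck et al. [2013] and for linear bandits by Shao et al. [2018]. Tajdini et al. [2025] placed the dimension factor for linear bandits between $d^{\frac{2\epsilon}{1+\epsilon}}$ and $d^{\frac{1+3\epsilon}{2+2\epsilon}}$. These linear lower bounds do not apply to our model, in which a linear link means Gaussian rewards.

For GLB, the algorithm CRTM of Xue et al. [2023] replaces a reward by zero when $\|x_t\|_{V_t^{-1}}|y_t|$ exceeds a threshold of order $T^{\frac{1-\epsilon}{2+2\epsilon}}$, and then takes an ONS step. The threshold grows because truncation biases the mean. Zheng et al. [2026a] use a Huber loss for self-concordant links, and Zheng et al. [2026b] let the slope of the link vanish. All three assume a Lipschitz link. They need no likelihood, so their setting and ours are not nested.

## 3 Algorithms

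We first state the model and then present two algorithms, one based on posterior sampling and one on truncation.

### 3.1 Learning Model

Let $\nu$ be a measure on $\mathbb R$ such that $m(z)=\ln\int e^{zy}\nu(dy)$ is finite for $|z|\le S$. Let $P_z$ have density $p_z(y)=e^{zy-m(z)}$ with respect to $\nu$, and put $\mu(z)=\mathrm E_z[y]$. A known dispersion parameter can be absorbed by rescaling $\theta_*$. Given the past and $x_t$, the reward $y_t$ has law $P_{x_t^\top\theta_*}$. The agent knows the family. This is the same as knowing the link, because $\mu$ determines the Laplace transform of every $P_z$.

**Assumption 1.** The parameter $\theta_*$ lies in $\Theta=\{\theta:\|\theta\|\le S\}$. Each $\mathcal D_t$ is a nonempty compact subset of the unit ball and may depend on the past.

**Assumption 2.** We have $\mathrm E_z|y|^{1+\epsilon}\le u$ for $|z|\le S$, and $\mu'(z)\ge\kappa$ for $|z|<S$. Here $\epsilon\in(0,1]$ and $\kappa\in[0,1]$.

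The value $\kappa=0$ imposes no condition on the link. Put $U=u^{\frac1{1+\epsilon}}$, so that $\mathrm E_z|y|\le U$. On $(-S,S)$ we have $m'=\mu$ and $\mu'(z)=\mathrm{Var}_z[y]$. By dominated convergence, $m$ and $\mu$ are continuous on $[-S,S]$.

Throughout, $T\ge d\ge2$ and $k=d-1$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(\epsilon,u,S)$ and may change from line to line. Define
$$w=\min\Big\{1,\frac d{\sqrt{\kappa T}}\Big\},\qquad \Delta=\Big(\frac{w^{d-1}}{T^2}\Big)^{\frac1{d+1+2\epsilon}}. \tag{1}$$
Direct substitution gives
$$N:=T\Delta^{1+\epsilon}=(w/\Delta)^{k/2}=(Tw^{1+\epsilon})^{\frac{d-1}{d+1+2\epsilon}}. \tag{2}$$
Since $Tw^{1+\epsilon}\ge Tw^2\ge d$ and $d^{4/(d+3)}\le3$, we have
$$N\ge\max\{1,d/3\},\qquad \Delta\le w\le1. \tag{3}$$

### 3.2 Posterior Sampling

Algorithm 1 samples from a posterior built on the square root of the likelihood, with a bonus for parameters that promise high rewards. It needs no truncation, because the square root of a likelihood ratio has mean at most one whatever the tails are.

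> **Algorithm 1: Feel-Good Thompson Sampling (FGTS)**
>
> **Input:** $S,U,T,\Delta$. Set $\lambda=d/(6UT\Delta^\epsilon)$ and let $\pi_1$ be uniform on $\Theta$.
>
> For $t=1,\dots,T$:
> 1. Observe $\mathcal D_t$ and let $f_t(\theta)=\max_{x\in\mathcal D_t}\mu(x^\top\theta)$.
> 2. Draw $\theta_t\sim\pi_t$, play $x_t\in\arg\max_{x\in\mathcal D_t}x^\top\theta_t$, and observe $y_t$. Break ties lexicographically.
> 3. Set $\pi_{t+1}(d\theta)\propto p_{x_t^\top\theta}(y_t)^{1/2}\,e^{\lambda f_t(\theta)}\,\pi_t(d\theta)$.

**Theorem 1.** *Under Assumptions 1 and 2, FGTS with $\Delta$ given by (1) satisfies $\mathrm E[R(T)]\le C\,T\Delta^\epsilon\ln T$, where*
$$T\Delta^\epsilon=\min\Big\{\big(d^2/\kappa\big)^{\frac{\epsilon(d-1)}{2(d+1+2\epsilon)}}\,T^{\rho},\ \ T^{\frac{d+1}{d+1+2\epsilon}}\Big\}.$$

**Remark:** The constant does not depend on $d$, on $\kappa$ or on the family. In particular, the moment bound alone guarantees sublinear regret in every fixed dimension. Section 4 shows that the bound is tight up to logarithmic factors.

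### 3.3 Truncation

We do not know how to sample efficiently from $\pi_t$. Our second algorithm, Confidence Region with Truncated Likelihood (CRTL), uses ONS instead and assumes $\kappa>0$.

It rests on a classical fact about truncated samples (see, e.g., Lee et al. [2023]). Conditionally on $|y|\le\Gamma$, the reward follows a bounded exponential family with the same natural parameter. The link of that family is
$$\tilde\mu(z)=\mathrm E_z\big[y\,\big|\,|y|\le\Gamma\big].$$
Hence discarding large rewards causes no bias if $\mu$ is replaced by $\tilde\mu$. The level $\Gamma$ only has to preserve the slope of the link, and Lemma 5 shows that the following choice does so:
$$\Lambda(\eta)=4U+\frac2\eta\ln\Big(e+\frac{96}{\kappa\eta^2}\Big),\qquad \Gamma_1=\Lambda\Big(\frac S2\Big),\qquad \Gamma=\Lambda\Big(\frac1{2\Gamma_1}\Big).$$
Note that $\Gamma\le C\ln^2(e/\kappa)$. For $\delta\in(0,1)$, set
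$$A=1+8\Gamma S,\qquad \mathcal L=d\ln\big(1+(1+4\Gamma^2)T\big),\qquad \gamma=S^2+A\big(\mathcal L+18\ln(1/\delta)\big).$$

> **Algorithm 2: Confidence Region with Truncated Likelihood (CRTL)**
>
> **Input:** $S,U,T,\kappa,\delta$. Set $\hat\theta_1=0$ and $V_1=\mathbf I_d$.
>
> For $t=1,\dots,T$:
> 1. Play $x_t\in\arg\max_{x\in\mathcal D_t}\big\{x^\top\hat\theta_t+\sqrt\gamma\,\|x\|_{V_t^{-1}}\big\}$ and observe $y_t$.
> 2. Set $r_t=(\tilde\mu(x_t^\top\hat\theta_t)-y_t)\,\mathbb I_{|y_t|\le\Gamma}$.
> 3. Set $V_{t+1}=V_t+(\kappa/32+r_t^2/A)\,x_tx_t^\top$.
> 4. Set $\hat\theta_{t+1}=\arg\min_{\theta\in\Theta}\big\{\frac12\|\theta-\hat\theta_t\|^2_{V_{t+1}}+r_tx_t^\top\theta\big\}$.

**Theorem 2.** *Under Assumptions 1 and 2 with $\kappa>0$, with probability at least $1-\delta$, CRTL satisfies $\|\hat\theta_t-\theta_*\|_{V_t}^2\le\gamma$ for all $t\le T$.*

This confidence region gives the following regret bound.

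**Theorem 3.** *Under the same assumptions, with probability at least $1-\delta$,*
$$R(T)\le4uT\Big(\frac{256\gamma\mathcal L}{\kappa T}\Big)^{\epsilon/2}=\widetilde O\big((d^2/\kappa)^{\epsilon/2}\,T^{1-\epsilon/2}\big).$$

**Remark:** CRTL stores $O(d^2)$ numbers. A round costs the same as in CRTM, plus one evaluation of the scalar function $\tilde\mu$. Its squared radius is $\widetilde O(d)$, while that of CRTM is $\widetilde O(dT^{\frac{1-\epsilon}{1+\epsilon}})$. Together with the trivial bound $2UT$, Theorem 3 gives $\widetilde O(Tw^\epsilon)$. By (2) we have $w/\Delta\le T^{2/k}$, so this matches Theorem 1 up to logarithmic factors when $d\ge1+\ln T$.

## 4 Lower Bounds

This section shows that Theorem 1 is almost optimal and then compares it with the case of Pareto tails. We take $S=1$.

### 4.1 Worst-case Families

**Theorem 4.** *For every $\epsilon\in(0,1]$, $\kappa\in[0,1]$ and $T\ge d\ge2$, there are a family satisfying Assumption 2 with $u=8$ and a static arm set such that every algorithm has, for some $\theta_*\in\Theta$,*
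$$\mathrm E[R(T)]\ge c\,\frac{T\Delta^\epsilon}{\ln^\epsilon(2T)}.$$
*Here $c>0$ is absolute. For $\epsilon=1$ the family also satisfies $\mu'\le2$.*

**Remark:** Theorems 1 and 4 give the third and fourth rows of Table 1. They also give the fifth, for every $\epsilon$. Indeed, $\mu'\le L$ implies $\mathrm E_z[y^2]\le L+U^2$, at the endpoints by Fatou's lemma, so Theorem 1 applies with $\epsilon=1$. Conversely, the hard family for $\epsilon=1$ has $\mu'\le2$ and $\mathrm E_z|y|^{1+\epsilon}\le8$ for all $\epsilon\le1$. Thus, without self-concordance, a power of $1/\kappa$ is unavoidable in any bound that holds uniformly over families.

The family in Theorem 4 depends on $T$, as is usual for heavy-tailed lower bounds. The exponent does not rely on this.

**Theorem 5.** *For every $d\ge2$ and $\epsilon\in(0,1)$, there is one family satisfying Assumption 2 with $u=8$ and $\kappa=1$ such that, for infinitely many $T$, the minimax regret on some static arm set is at least $T^\rho/\ln T$. In this family $P_1$ has no finite moment of order above $1+\epsilon$.*

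### 4.2 Pareto Tails

Let $\epsilon\in(0,1)$ and $\nu(dy)=e^{-y}y^{-2-\epsilon}\,\mathbb I_{y\ge1}\,dy$, so that $P_1$ is the Pareto law of index $1+\epsilon$. The means are bounded, and the variance is positive and continuous on $[-1,1)$. As $z\uparrow1$, the second moment has order $\int_1^\infty y^{-\epsilon}e^{-(1-z)y}dy\asymp(1-z)^{\epsilon-1}$. So for some $U$ and $K\ge1$,
$$\sup_{|z|\le1}\mathrm E_z|y|\le U,\qquad K^{-1}(1-z)^{\epsilon-1}\le\mu'(z)\le K(1-z)^{\epsilon-1}\quad(|z|<1). \tag{4}$$

**Theorem 6.** *Let $\epsilon\in(0,1)$ and $T\ge d^2$. For every family satisfying (4), the minimax regret under Assumption 1 lies between*
$$c\,d^{\frac{2\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}\quad\text{and}\quad C\,d^{\frac{2\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}\ln T,$$
*where $c$ and $C$ depend only on $(\epsilon,U,K)$. FGTS with input $\Delta=(d^2/T)^{\frac1{1+\epsilon}}$ attains the upper bound.*

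**Remark:** This Pareto law does not even have a $(1+\epsilon)$-th moment, yet its family is polynomially easier than that of Theorem 5. Its jumps occur at all scales, and the smaller ones guide the agent toward the arms with larger ones. The hard families lack those intermediate scales.

## 5 Conclusion and Future Work

We determined, up to logarithmic factors, the minimax regret of exponential-family bandits under a $(1+\epsilon)$-th moment bound. For constant $\kappa>0$, the exponent of $T$ is $\frac12$ with a Lipschitz link, $\frac1{1+\epsilon}$ with Pareto tails, and the dimension-dependent $\rho$ in general. The exact logarithmic factors remain open. We also do not know an efficient algorithm that attains $\rho$ when $d$ is much smaller than $\ln T$.

---

# Supplementary Material

## A Proof of Theorem 1

The proof has three parts. We first relate means, predictors and Hellinger distances. We then reduce the regret of FGTS to a one-round inequality, and finally prove that inequality.

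### A.1 Consequences of the Moment Bound

Let $\alpha=\frac\epsilon{1+\epsilon}\le\frac12$ and
$$H^2(a,b)=1-\int\sqrt{p_ap_b}\,d\nu=\tfrac12\int(\sqrt{p_a}-\sqrt{p_b})^2d\nu.$$

**Lemma 1.** *For $a,b\in[-S,S]$,*

*(i) $|\mu(a)-\mu(b)|\le4U\,(H^2(a,b))^\alpha$;*

*(ii) $|\mu(a)-\mu(b)|\le4u\,|a-b|^\epsilon$;*

*(iii) $\kappa(a-b)^2\le(8+4S^2)\,H^2(a,b)$.*

**Proof.** Since $2\alpha\le1$, we have $|p_a-p_b|\le|\sqrt{p_a}-\sqrt{p_b}|^{2\alpha}(\sqrt{p_a}+\sqrt{p_b})^{2-2\alpha}$. Hölder's inequality with exponents $1/\alpha$ and $1+\epsilon$ gives
$$\int|y|\,|p_a-p_b|\,d\nu\le(2H^2)^\alpha\Big(\int|y|^{1+\epsilon}(\sqrt{p_a}+\sqrt{p_b})^2d\nu\Big)^{1-\alpha}\le(2H^2)^\alpha(4u)^{1-\alpha}.$$
This proves (i). Next let $h=|a-b|$ and $z=\frac{a+b}2$. Then
$$-\ln(1-H^2)=\frac{m(a)+m(b)}2-m(z)=\frac12\int_0^{h/2}\big(\mu(z+s)-\mu(z-s)\big)\,ds.$$
Hence $H^2\le\frac h4|\mu(a)-\mu(b)|$. Substituting this in (i) and raising to the power $1+\epsilon$ gives (ii). The same identity shows that if $\mu'\ge\kappa'$ between $a$ and $b$, then
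$$H^2(a,b)\ge1-e^{-\kappa'h^2/8}\ge\frac{\kappa'h^2}{8+\kappa'h^2}. \tag{5}$$
This gives (iii). $\square$

### A.2 General Upper Bound of FGTS

Consider an arm set $\mathcal D$ and a distribution $\pi$ on $\Theta$. Let $x_\theta$ be the selected maximizer of $x^\top\theta$ over $\mathcal D$. With $\theta,\theta'$ drawn independently from $\pi$, define
$$G=\mathrm E\big[\mu(x_\theta^\top\theta)-\mu(x_\theta^\top\theta_*)\big],\qquad I=\mathrm E\big[H^2(x_{\theta'}^\top\theta,\;x_{\theta'}^\top\theta_*)\big].$$
The next lemma follows the potential argument of Zhang [2022].

**Lemma 2.** *Suppose that $\mathrm E_z|y|\le U$ and $|\mu(a)-\mu(b)|\le C_0|a-b|^\epsilon$ on $[-S,S]$. Let $\Delta\in(0,1]$ be any number with $T\Delta^{1+\epsilon}\ge d/3$. If*
$$G\le C_0\Delta^\epsilon\Big(1+\sqrt{(TI/d)\ln T}\Big)\quad\text{for all }\mathcal D\text{ and }\pi, \tag{6}$$
*then FGTS with input $\Delta$ has $\mathrm E[R(T)]\le CT\Delta^\epsilon\ln T$, where $C$ depends only on $(\epsilon,S,U,C_0)$.*

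**Proof.** We have $T\Delta^\epsilon\ge T\Delta^{2\epsilon}\ge d/3$, so $2\lambda U\le1$. Define
$$g_t(\theta)=f_t(\theta)-f_t(\theta_*),\qquad \ell_t(\theta)=\frac12\ln\frac{p_{x_t^\top\theta}(y_t)}{p_{x_t^\top\theta_*}(y_t)}+\lambda g_t(\theta),\qquad Z_t=\int e^{\sum_{\tau\le t}\ell_\tau}\,d\pi_1.$$
Then $Z_0=1$ and $Z_t/Z_{t-1}=\int e^{\ell_t}d\pi_t$. Since $|\ell_t|\le S(|y_t|+U)+1$, each $\ln Z_t$ is integrable.

Let $\mathrm E_t$ condition on the past and on $\mathcal D_t$, and let $G_t,I_t$ correspond to $(\mathcal D_t,\pi_t)$. We use $\ln x\le x-1$, together with $e^{-1}\le e^s\le1+s+s^2$ for $|s|\le1$:
$$\mathrm E_t\ln\frac{Z_t}{Z_{t-1}}\le\mathrm E_{\theta,\theta'\sim\pi_t}\Big[\big(1-H^2(x_{\theta'}^\top\theta,x_{\theta'}^\top\theta_*)\big)e^{\lambda g_t(\theta)}\Big]-1\le\lambda\int g_t\,d\pi_t+4\lambda^2U^2-\frac{I_t}e.$$
The conditional expected regret of round $t$ is $G_t-\int g_t\,d\pi_t$. Summing over rounds gives
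$$\mathrm E[R(T)]\le-\frac{\mathrm E\ln Z_T}\lambda+4\lambda U^2T+\sum_{t=1}^T\mathrm E\Big[G_t-\frac{I_t}{e\lambda}\Big].$$

For the first term, let $\eta=T^{-1/\epsilon}$. The set $(1-\eta)\theta_*+\eta\Theta$ has $\pi_1$-mass $\eta^d$, and on it $|\ell_t|\le S\eta(|y_t|+U)+\lambda C_0(2S\eta)^\epsilon$. Hence $-\mathrm E\ln Z_T\le\frac d\epsilon\ln T+C$, and the first term is at most $CT\Delta^\epsilon\ln T$.

The second term is at most $Cd\Delta^{-\epsilon}\le CT\Delta^\epsilon$.

For the third term, put $s=TI_t/d$. By (6) and the AM–GM inequality,
$$G_t-\frac{I_t}{e\lambda}\le\Delta^\epsilon\Big(C_0+C_0\sqrt{s\ln T}-\frac{6U}es\Big)\le C\Delta^\epsilon\ln T.\qquad\square$$

### A.3 The Decoupling Inequality

We first partition the parameters into cells within which optimal arms are nearly interchangeable. The proof uses the parametrization of Minty [1962].

**Lemma 3.** *Let $\mathcal A\subset\mathbb R^d$ lie in a ball of radius $b$ with arbitrary center. Let $\theta\mapsto x_\theta$ satisfy $\|x_\theta\|\le a$ and $x_{\theta'}^\top\theta\le x_\theta^\top\theta$ for all $\theta,\theta'\in\mathcal A$. For every $q\ge1$, the set $\mathcal A$ has a partition into at most $(10^5q)^{k/2}$ cells such that*
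$$(x_\theta-x_{\theta'})^\top\theta\le ab/q\quad\text{whenever }\theta,\theta'\text{ share a cell}.$$

**Proof.** By scaling, assume $a=b=1$, and let $o$ be the center. If $0\in\mathcal A$, it forms its own cell. We split the rest into at most $5^d$ pieces. Each piece has a unit vector $\mathbf e$ and a number $s_0$ such that its points can be written as
$$\theta=s\,(s_0\mathbf e+\phi),\qquad 0<s\le3,\quad\phi\perp\mathbf e,\quad\|\phi\|\le2.$$

- If $\|o\|\ge2$, one piece suffices. Take $\mathbf e=o/\|o\|$ and $s_0=\|o\|$, so that $s\in[\frac12,\frac32]$.
- Otherwise $\|\theta\|\le3$. Take a $\frac12$-net of the unit sphere with at most $5^d$ points, assign $\theta$ to a net point $\mathbf e$ nearest to $\theta/\|\theta\|$, and put $s_0=1$. Then $s=\theta^\top\mathbf e\ge\frac78\|\theta\|$.

Take $\theta,\theta'$ in one piece, and let $\psi,\psi'$ be the projections of $x_\theta,x_{\theta'}$ onto $\mathbf e^\perp$. Since $(x_\theta-x_{\theta'})^\top\theta'\le0$,
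$$(x_\theta-x_{\theta'})^\top\frac\theta s\le(x_\theta-x_{\theta'})^\top\Big(\frac\theta s-\frac{\theta'}{s'}\Big)=(\psi-\psi')^\top(\phi-\phi')\le\frac14\big\|(\psi+\phi)-(\psi'+\phi')\big\|^2.$$
The vector $\psi+\phi$ lies in a $k$-dimensional ball of radius 3. Split this ball into at most $(1+6/r)^k$ sets of diameter at most $2r$, where $r=(3q)^{-1/2}$, and take their preimages as cells. Within a cell, $(x_\theta-x_{\theta'})^\top\theta\le3r^2=1/q$. The number of cells is at most $1+5^d(12\sqrt q)^k\le(301\sqrt q)^k$. $\square$

The cells are Borel whenever $\mathcal A$ and the map are, as is the case below.

**Lemma 4.** *Let $W_0=\min\{2S,\sqrt{(8+4S^2)dI/\kappa}\}$, with $W_0=2S$ if $\kappa=0$. For every real $M\ge1$,*
$$G\le C\Big[\big(W_0M^{-2/k}\big)^\epsilon+(MI\ln T)^\alpha+\frac1T\Big].$$

**Proof.** It suffices to prove the bound with an arbitrary $W>W_0$ in place of $W_0$.

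*Change of coordinates.* For $\eta>0$, the matrix $Q=(\mathrm E[x_\theta x_\theta^\top]+\eta\mathbf I_d)^{1/2}$ satisfies
$$\mathrm E\|Q^{-1}x_\theta\|^2\le d,\qquad \mathrm E\|Q(\theta-\theta_*)\|^2\le\mathrm E\big(x_{\theta'}^\top(\theta-\theta_*)\big)^2+4S^2\eta. \tag{7}$$
If $W>2S$, use the identity matrix instead of $Q$. Otherwise use (7) with a small $\eta$ and Lemma 1(iii). In both cases we obtain a positive definite $Q$ and numbers $a,b>0$ with
$$ab=W,\qquad\mathrm E\|Q^{-1}x_\theta\|^2\le a^2,\qquad\mathrm E\|Q(\theta-\theta_*)\|^2\le b^2.$$
Lemma 1(ii), Jensen's inequality and Cauchy–Schwarz give $G\le4uW^\epsilon$. Put $q=10^{-5}M^{2/k}$. If $q<1$, this already proves the lemma, so assume $q\ge1$.

*Partition.* Let $j(\theta)$ be the least integer $j\ge0$ such that $\|Q^{-1}x_\theta\|^2\le2^ja^2$ and $\|Q(\theta-\theta_*)\|^2\le2^jb^2$. By minimality,
$$2^{j(\theta)}\le1+2a^{-2}\|Q^{-1}x_\theta\|^2+2b^{-2}\|Q(\theta-\theta_*)\|^2,$$
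so $\mathrm E\,2^{j(\theta)}\le5$. Thus the parameters with $2^{j(\theta)}>T$ contribute at most $10U/T$ to $G$.

For each $j$ with $2^j\le T$, apply Lemma 3 to $\{Q\theta:j(\theta)=j\}$ and the map $Q\theta\mapsto Q^{-1}x_\theta$. This produces $n\le M(1+\log_2T)$ cells in total. Within a cell of level $j$ we have $(x_\theta-x_{\theta'})^\top\theta\le2^jW/q$.

*Summation.* Discard cells of mass zero, and let cell $i$ have mass $\omega_i$ and level $j_i$. Let $\mathrm E_i$ be the expectation conditional on both $\theta$ and $\theta'$ lying in cell $i$. Put $h_i=\mathrm E_iH^2(x_{\theta'}^\top\theta,x_{\theta'}^\top\theta_*)$, so that $\sum_i\omega_i^2h_i\le I$. Since $\theta$ and $\theta'$ have the same conditional law, Lemma 1 gives
$$\begin{aligned}\mathrm E_i\big[\mu(x_\theta^\top\theta)-\mu(x_\theta^\top\theta_*)\big]&=\mathrm E_i\big[\mu(x_\theta^\top\theta)-\mu(x_{\theta'}^\top\theta)\big]+\mathrm E_i\big[\mu(x_{\theta'}^\top\theta)-\mu(x_{\theta'}^\top\theta_*)\big]\\&\le4u\,(2^{j_i}W/q)^\epsilon+4Uh_i^\alpha.\end{aligned}$$
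By Jensen's inequality and Cauchy–Schwarz, $\sum_i\omega_ih_i^\alpha\le(\sum_i\omega_i\sqrt{h_i})^{2\alpha}\le(nI)^\alpha$. Therefore
$$G\le4u(5W/q)^\epsilon+4U(nI)^\alpha+10U/T.\qquad\square$$

We now verify (6). Take $M=3N/d$, which is at least 1 by (3), and put $s=TI/d$. From (1), (2) and $d\le2^k$ we obtain
$$W_0\le Cw(1+\sqrt s),\qquad M^{-2/k}\le4\Delta/w,\qquad MI=3\Delta^{1+\epsilon}s,\qquad 1/T\le\Delta^\epsilon.$$
Lemma 4 then gives
$$G\le C\Delta^\epsilon\big(1+s^{\epsilon/2}+(s\ln T)^\alpha\big)\le C\Delta^\epsilon\big(1+\sqrt{s\ln T}\big).$$
Lemma 2 completes the proof of Theorem 1. $\square$

## B Proof of Theorem 2

We first show that truncation preserves the slope, including at the endpoints, where the tails may be heavy.

**Lemma 5.** *For all $z\in[-S,S]$, we have $P_z(|y|\le\Gamma)\ge\frac34$ and $\tilde\mu'(z)\ge\kappa/8$.*

**Proof.** The first claim follows from Markov's inequality, as $\Gamma\ge4U$.

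For the second claim we need a tail estimate. Suppose that $z_1$ and $z_1+\sigma\eta$ lie in $[-S,S]$, with $\sigma=\pm1$. Then $\mathrm E_{z_1}e^{\sigma\eta y}\le e^{\eta U}$. On the event $\sigma y>\Lambda(\eta)$,
$$(y-\mu(z_1))^2\le4y^2\le12\eta^{-2}e^{\eta|y|/2}\le12\eta^{-2}e^{\sigma\eta y-\eta\Lambda(\eta)/2}.$$
Consequently,
$$\mathrm E_{z_1}\big[(y-\mu(z_1))^2\,\mathbb I_{\sigma y>\Lambda(\eta)}\big]\le\kappa/8. \tag{8}$$

By reflection, assume $z\ge0$. Let $\eta=\frac1{2\Gamma_1}\le\frac S8$ and $z_1=z-\eta$. Put $J=[-\Gamma_1,\Gamma]$, which lies in $[-\Gamma,\Gamma]$ because $\Lambda$ is decreasing. Markov's inequality gives $P_{z_1}(J)\ge\frac34$. Apply (8) to the right tail with step $\eta$ and to the left tail with step $S/2$. For independent $y,y'$, this gives
$$\begin{aligned}\tfrac12\mathrm E_{z_1}\big[(y-y')^2\,\mathbb I_{y,y'\in J}\big]&\ge\mu'(z_1)-\mathrm E_{z_1}\big[(y-y')^2\,\mathbb I_{y\notin J}\big]\\&=\mu'(z_1)P_{z_1}(J)-\mathrm E_{z_1}\big[(y-\mu(z_1))^2\,\mathbb I_{y\notin J}\big]\ge\frac\kappa2.\end{aligned}$$
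On $J$ we have $p_z/p_{z_1}\ge e^{-\eta(\Gamma_1+U)}\ge e^{-5/8}$. Since $\tilde\mu'(z)$ is the conditional variance,
$$\tilde\mu'(z)\ge\tfrac12\mathrm E_z\big[(y-y')^2\,\mathbb I_{y,y'\in J}\big]\ge e^{-5/4}\,\frac\kappa2\ge\frac\kappa8.\qquad\square$$

The rest is an analysis of ONS under exp-concavity in expectation, in the spirit of Wintenberger [2024]. Put $z_t=x_t^\top\theta_*$, $a_t=x_t^\top(\hat\theta_t-\theta_*)$ and $X_t=r_ta_t$, so that $|X_t|\le4\Gamma S\le A$.

The point $\hat\theta_{t+1}$ is the $V_{t+1}$-projection of $\hat\theta_t-r_tV_{t+1}^{-1}x_t$ onto $\Theta$. Hence, with $Y_t=X_t^2/A-2X_t$,
$$\|\hat\theta_{t+1}-\theta_*\|^2_{V_{t+1}}\le\|\hat\theta_t-\theta_*\|^2_{V_t}+\frac\kappa{32}a_t^2+Y_t+r_t^2\|x_t\|^2_{V_{t+1}^{-1}}. \tag{9}$$

Let $\mathrm E_t$ now condition on the past and on $x_t$. Write $\omega_t=P_{z_t}(|y|\le\Gamma)$ and $b_t=\tilde\mu(z_t+a_t)-\tilde\mu(z_t)$. Using Lemma 5,
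$$\bar X_t:=\mathrm E_tX_t=\omega_ta_tb_t\ge\frac{3\kappa}{32}a_t^2,\qquad \mathrm E_tX_t^2=\omega_ta_t^2\big(\tilde\mu'(z_t)+b_t^2\big).$$
The function $\tilde\mu''$ is a third central moment of a variable in $[-\Gamma,\Gamma]$, so $|\tilde\mu''|\le2\Gamma\tilde\mu'$. It follows that
$$a_tb_t\ge a_t^2\,\tilde\mu'(z_t)\int_0^1e^{-4\Gamma Ss}ds\ge\frac{a_t^2\,\tilde\mu'(z_t)}{1+4\Gamma S}.$$
Together with $a_tb_t\le4\Gamma S$, this gives $\mathrm E_tX_t^2\le A\bar X_t$. Hence $\mathrm E_tY_t\le-\bar X_t$. Since $|Y_t|\le3|X_t|$, we also have $\mathrm E_tY_t^2\le9A\bar X_t$.

Take $s=\frac1{18A}$, so that $|sY_t|\le1$. Then
$$\mathrm E_t\exp\Big(s\Big(\frac\kappa{32}a_t^2+Y_t\Big)\Big)\le\exp\Big(\frac{s\bar X_t}3-s\bar X_t+9s^2A\bar X_t\Big)\le1.$$
By Ville's inequality, with probability at least $1-\delta$, all partial sums of $\frac\kappa{32}a_t^2+Y_t$ are at most $18A\ln(1/\delta)$. Finally,
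$$\sum_{t=1}^T\frac{r_t^2}A\|x_t\|^2_{V_{t+1}^{-1}}\le\sum_{t=1}^T\Big(1-\frac{\det V_t}{\det V_{t+1}}\Big)\le\ln\det V_{T+1}\le\mathcal L.$$
Summing (9) proves the theorem. $\square$

## C Proof of Theorem 3

On the event of Theorem 2, the optimistic choice of $x_t$ gives
$$\max_{x\in\mathcal D_t}(x-x_t)^\top\theta_*\le2\sqrt\gamma\,\|x_t\|_{V_t^{-1}}.$$
We have $\det V_{t+1}/\det V_t\ge1+\frac\kappa{32}\|x_t\|^2_{V_t^{-1}}$, and $s\le2\ln(1+s)$ on $[0,1]$. Hence $\sum_t\|x_t\|^2_{V_t^{-1}}\le64\mathcal L/\kappa$, and the squared predictor gaps sum to at most $256\gamma\mathcal L/\kappa$. Lemma 1(ii) and the concavity of $s\mapsto s^{\epsilon/2}$ finish the proof. $\square$

## D Proof of Theorem 4

All our lower bounds use the same prior. For $h^2\le\frac12$, let
$$\mathcal V=\big[-h/\sqrt k,\;h/\sqrt k\big]^k,\qquad\chi(v)=\big(v,\sqrt{1-\|v\|^2}\big)\in\mathbb R^d.$$
We draw $v$ uniformly from $\mathcal V$ and set $\theta_*=\chi(v)$.

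**Lemma 6.** *Fix $v'\in\mathcal V$.*

*(i) Changing one coordinate of $v$ changes $\chi(v')^\top\chi(v)$ by at most $3h^2/k$.*

*(ii) For $\tau>0$, we have $\Pr\{1-\chi(v')^\top\chi(v)\le\tau\}\le(10\tau/h^2)^{k/2}$.*

*(iii) Let an observation $\mathcal H$ have law $\mathbb Q_v$ given $v$. Suppose $\mathrm{KL}(\mathbb Q_v\|\mathbb Q_{\tilde v})\le1$ whenever $v$ and $\tilde v$ differ in one coordinate. If an event has probability at most $e^{-8k}$ under the product of the marginals of $(v,\mathcal H)$, then its probability under the joint law is at most $\frac14$.*

**Proof.** (i) The term $v'^\top v$ changes by at most $2h^2/k$, and $\|v\|^2$ changes by at most $h^2/k$. The map $s\mapsto\sqrt{1-s}$ is 1-Lipschitz on $[0,\frac12]$.

(ii) We have $1-\chi(v')^\top\chi(v)=\frac12\|\chi(v')-\chi(v)\|^2\ge\frac12\|v'-v\|^2$. A $k$-dimensional ball of radius $r$ has volume at most $(18r^2/k)^{k/2}$, and $\mathcal V$ has volume $(4h^2/k)^{k/2}$.

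(iii) The coordinates of $v$ are independent, so the mutual information satisfies $\mathrm{MI}(v;\mathcal H)\le\sum_i\mathrm{MI}(v_i;\mathcal H\mid v_{-i})$. Each term is at most 1 by convexity of KL. If the event has joint probability $p$, data processing gives $8kp-\ln2\le k$. $\square$

The next lemma shows that the agent is likely to see no jump at all.

**Lemma 7.** *Let $\bar\kappa\ge0$. Define $w,\Delta,N$ by (1) and (2) with $\bar\kappa$ in place of $\kappa$, assume $N\ge1$, and put $B=e^{22}\ln(2T)/\Delta$. Suppose that $P_z$ is the law of $\xi+\zeta$, where $\xi\sim Q_z$ and $\zeta$ are independent, and that for $z,z'\in[-1,1]$:*

*(a) $\mathrm{KL}(Q_z\|Q_{z'})\le\bar\kappa(z-z')^2/2$;*

*(b) $\Pr_z\{\zeta\ne0\}\le B^{-1-\epsilon}e^{-B(1-z)}+\frac1{4T}$;*

*(c) $\mu(1)-\mu(z)\ge g$ whenever $1-z\ge1/B$.*

*Then, for $h^2=w/5$ and the arm set $\chi(\mathcal V)$, every algorithm has prior-averaged expected regret at least $gT/4$.*

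**Proof.** Consider an auxiliary interaction in which the algorithm is shown $\xi_t$ instead of $\xi_t+\zeta_t$, and let $\mathcal H$ be its history. Change one coordinate of $v$. By the chain rule, (a) and Lemma 6(i), the KL divergence between the two laws of $\mathcal H$ is at most
$$\frac{T\bar\kappa}2\Big(\frac{3w}{5k}\Big)^2\le\frac{9d^2}{50k^2}\le1.$$

Let $\tau=e^{-22}\Delta=\ln(2T)/B$. Call round $t$ *near* if $1-x_t^\top\theta_*\le\tau$, and let $n$ count the near rounds. If $\mathcal H$ were independent of $v$, Lemma 6(ii) and (2) would give
$$\mathrm E[n]\le T(50\tau/w)^{k/2}=(50e^{-22})^{k/2}\,T/N.$$
Markov's inequality would then give $\Pr\{n\ge T/(2N)\}\le2(50e^{-22})^{k/2}\le e^{-8k}$. By Lemma 6(iii), the event $\mathcal E=\{n<T/(2N)\}$ therefore has probability at least $\frac34$ in the auxiliary interaction.

The two interactions agree as long as every $\zeta_t$ is zero. So, with $z_t=x_t^\top\theta_*$,
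$$\Pr\nolimits_{\rm true}(\mathcal E)\ge\mathrm E_{\rm aux}\Big[\mathbb I_{\mathcal E}\prod_{t=1}^T\Pr\nolimits_{z_t}\{\zeta=0\}\Big].$$
On $\mathcal E$, condition (b) and $T/N=\Delta^{-1-\epsilon}$ give
$$\sum_{t=1}^T\Pr\nolimits_{z_t}\{\zeta\ne0\}\le(B\Delta)^{-1-\epsilon}+Te^{-B\tau}B^{-1-\epsilon}+\frac14\le2e^{-22}+\frac14\le\frac13.$$
Hence $\Pr_{\rm true}(\mathcal E)\ge\frac12$. On $\mathcal E$, at least $T/2$ rounds have $1-z_t>\tau\ge1/B$. The arm $\theta_*$ has predictor 1, so by (c) each of these rounds costs at least $g$. $\square$

Now take $\bar\kappa=\kappa$ and $B$ as in Lemma 7, and let
$$\xi\sim\mathcal N(\kappa z,\kappa),\qquad\zeta/B\sim\mathrm{Poisson}\big(B^{-1-\epsilon}e^{-B(1-z)}\big).$$
The laws of $\xi+\zeta$ form a natural exponential family with base measure $P_0$, for which
$$m(z)=\frac{\kappa z^2}2+B^{-1-\epsilon}e^{-B}(e^{Bz}-1),\qquad\mu(z)=\kappa z+B^{-\epsilon}e^{-B(1-z)}.$$
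Thus $\kappa\le\mu'\le\kappa+B^{1-\epsilon}$ on $[-1,1]$.

A Poisson variable with mean $\ell\le1$ has $(1+\epsilon)$-th moment at most $\ell+\ell^2\le2\ell$. So $\mathrm E\zeta^{1+\epsilon}\le2$. Also $\mathrm E|\xi|^{1+\epsilon}\le2$, and therefore $\mathrm E|\xi+\zeta|^{1+\epsilon}\le8$.

Conditions (a)–(c) hold with $g=B^{-\epsilon}/2$, and $N\ge1$ by (3). Lemma 7 gives regret at least $TB^{-\epsilon}/8$, which proves Theorem 4. $\square$

## E Proof of Theorem 5

We superpose jumps of widely separated sizes. Let $y=\xi_0+\sum_{j\ge1}\zeta_j$, with independent terms
$$\xi_0\sim\mathcal N(z,1),\qquad\zeta_j/B_j\sim\mathrm{Poisson}\big(4^{-j}B_j^{-1-\epsilon}e^{-B_j(1-z)}\big).$$

The sizes $B_j$ and horizons $T_j$ are chosen inductively, starting from $T_0=d$. Put $\bar\kappa_j=1+\sum_{i<j}B_i^{1-\epsilon}$. For a horizon $T_j$, let $N_j$ and $B_j$ be the quantities of Lemma 7 at $(T_j,\bar\kappa_j)$. Let $T_j\to\infty$ with $\bar\kappa_j$ fixed. Then $B_j\to\infty$, and $N_j\to\infty$ because $\epsilon<1$. Moreover, $T_jB_j^{-\epsilon}$ has order $T_j^\rho/\ln^\epsilon T_j$. So we can fix $T_j>T_{j-1}$ with
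$$N_j\ge1,\qquad B_j\ge\max\{T_{j-1},2^{j^2}\},\qquad4^{-j}T_jB_j^{-\epsilon}/8\ge T_j^\rho/\ln T_j.$$

The Poisson means are summable, so $y$ is finite almost surely. The function
$$m(z)=\frac{z^2}2+\sum_{j\ge1}4^{-j}B_j^{-1-\epsilon}e^{-B_j}(e^{B_jz}-1)$$
is finite for $z\le1$, and $\mathrm E_ze^{sy}=e^{m(z+s)-m(z)}$ for $s\le0$. Hence the laws of $y$ form a natural exponential family, with $\mu'\ge1$.

By Minkowski's inequality, the $L^{1+\epsilon}$ norm of $\sum_j\zeta_j$ is at most $\sum_j(2\cdot4^{-j})^{\frac1{1+\epsilon}}\le2^{\frac1{1+\epsilon}}$. As before, this gives $\mathrm E_z|y|^{1+\epsilon}\le8$. For $p>1+\epsilon$ we have $\mathrm E_1\zeta_j^p\ge4^{-j}B_j^{p-1-\epsilon}\to\infty$, so $P_1$ has no $p$-th moment.

At horizon $T_j$, apply Lemma 7 with $\xi=\xi_0+\sum_{i<j}\zeta_i$ and $\zeta=\sum_{i\ge j}\zeta_i$.

- Condition (a) holds because the laws of $\xi$ form an exponential family with variance at most $\bar\kappa_j$.
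- Condition (b) holds because $\sum_{i>j}4^{-i}/B_i\le\frac1{4T_j}$.
- Condition (c) holds with $g=4^{-j}B_j^{-\epsilon}/2$.

The regret is therefore at least $T_j^\rho/\ln T_j$. $\square$

## F Proof of Theorem 6

In this section $\Delta=(d^2/T)^{\frac1{1+\epsilon}}\le1$, and constants depend on $(\epsilon,U,K)$. The claimed rate is $T\Delta^\epsilon$.

### F.1 Upper Bound

Integrating (4) gives, for $-1\le a<b\le1$,
$$\mu(b)-\mu(a)\le\frac K\epsilon\big((1-a)^\epsilon-(1-b)^\epsilon\big)\le\frac K\epsilon\min\big\{(b-a)^\epsilon,\ (1-a)^{\epsilon-1}(b-a)\big\}. \tag{10}$$
Since $(dI)^\alpha=\Delta^\epsilon(TI/d)^\alpha$, Lemma 2 reduces the upper bound to proving $G\le C(dI)^\alpha$.

For $\sigma\in\{2,1,\frac12,\dots\}$, define
$$\mathcal A_\sigma=\big\{\theta:\ x_\theta^\top\theta>x_\theta^\top\theta_*,\ \ \sigma/2<1-x_\theta^\top\theta_*\le\sigma\big\}.$$
Only these sets contribute positively to $G$.

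On the unit ball, the function $(x,x')\mapsto\sqrt{1-x^\top x'}$ obeys the triangle inequality. To see this, extend the vectors involved to unit length in mutually orthogonal new directions; the function then becomes the Euclidean distance divided by $\sqrt2$. For $\theta,\theta'\in\mathcal A_\sigma$, the chain $x_{\theta'},\theta_*,x_\theta,\theta$ therefore gives $1-x_{\theta'}^\top\theta\le9\sigma$.

So both $x_{\theta'}^\top\theta$ and $x_{\theta'}^\top\theta_*$ lie in $[1-9\sigma,1]$. Inequality (5) does not use the moment bound, and with $\kappa'=(9\sigma)^{\epsilon-1}/K$ it yields
$$H^2(x_{\theta'}^\top\theta,\;x_{\theta'}^\top\theta_*)\ge c\,\sigma^{\epsilon-1}\big(x_{\theta'}^\top(\theta-\theta_*)\big)^2.$$
Apply (7) and Cauchy–Schwarz to $\pi$ conditioned on $\mathcal A_\sigma$, let $\eta\to0$, and multiply by $\pi(\mathcal A_\sigma)$. This gives
$$\mathrm E\big[\mathbb I_{\theta\in\mathcal A_\sigma}\,x_\theta^\top(\theta-\theta_*)\big]\le\Big(d\,\mathrm E\big[\mathbb I_{\theta,\theta'\in\mathcal A_\sigma}\big(x_{\theta'}^\top(\theta-\theta_*)\big)^2\big]\Big)^{1/2}\le C\sqrt{dI\sigma^{1-\epsilon}}.$$
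By (10), the contribution of $\mathcal A_\sigma$ to $G$ is at most $C\min\{\sigma^\epsilon,\sqrt{dI\sigma^{\epsilon-1}}\}$. These terms decay geometrically on both sides of $\sigma=(dI)^{\frac1{1+\epsilon}}$, so their sum is at most $C(dI)^\alpha$.

### F.2 Lower Bound

Use the prior of Appendix D with $h^2=\Delta/(18K)$ and the arm set $(1-h^2)\chi(\mathcal V)$. Since $\chi(v')^\top\chi(v)\ge1-2h^2$, all predictors lie in $[1-3h^2,1-h^2]$. On this interval,
$$(3K)^{-1}h^{2\epsilon-2}\le\mu'\le Kh^{2\epsilon-2}.$$
By Lemma 6(i), changing one coordinate of $v$ changes the law of the history by a KL divergence of at most
$$\frac{TKh^{2\epsilon-2}}2\Big(\frac{3h^2}k\Big)^2\le\frac{T\Delta^{1+\epsilon}}{4k^2}\le1.$$

Write $x_t=(1-h^2)\chi(v_t)$. By Lemma 6(ii) and (iii), for each $t$, with probability at least $\frac34$ we have $1-\chi(v_t)^\top\chi(v)>e^{-19}h^2$. Such a round has predictor gap at least $ch^2$, and hence regret at least $ch^{2\epsilon}$. Summing over $t$ shows that the prior-averaged regret is at least $cT\Delta^\epsilon$. $\square$
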